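\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\Large A Short Proof of the Two-Way Effect Decomposition}

{\Large with an Instrumented Mediator}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Suppose that a binary treatment $D$ is exogenous, a binary mediator $M$ is
endogenous, and $Z$ is a binary instrument for $M$. Kim and Lee (2025)
showed that an outcome $Y$ of any form then obeys a nonparametric ``causal
reduced form (CRF)'' in $(D,M,DZ)$, in which the slope of $D$ is the direct
effect. Their proof derives two other CRF's, combines them, and then
interprets the slope separately for each value of $Z$. This paper proves the
same theorem, under the same assumptions, by taking the conditional mean of
one identity. The idea is to subtract the complier effect of $M$ from $Y$
before averaging, after which every complier term has mean zero. The identity
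also gives the CRF for the total effect, and it shows that the two
equal-effect assumptions of the theorem are necessary.\bigskip

\textbf{Running Head}: short proof of effect decomposition.

\section{Introduction}

\qquad A binary treatment $D$ can change an outcome $Y$ on its own, or by
first changing a binary mediator $M$. Separating the two channels is the
subject of mediation analysis (Robins and Greenland 1992; Pearl 2001).
Randomizing $D$ does not make $M$ exogenous, and one remedy is a binary
instrumental variable (IV) $Z$ for $M$.

\qquad In the literature on such IV's, Fr\"{o}lich and Huber (2017)
identified direct and indirect effects for compliers, with one IV for $D$ and
another for $M$. Kim (2022) considered binary $(D,M,Z)$, and found that the
natural indirect effect and its IV estimand average the effect of $M$ over
different complier groups. Liu and Ghassami (2026) used a mediator IV to
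combine two data sets under an additive outcome model. Kim and Lee (2025),
`KL' from now on, extended the decomposition in Lee (2024) to endogenous $M$
by equating the average effects of $M$ across three complier groups. Their
main result, Theorem 3 in KL, is a ``causal reduced form (CRF)'': a
representation of $Y$ that needs no parametric model and has causal effects
as its slopes. That theorem is our subject.\bigskip

\qquad Let $M^{dz}$ and $Y^{dm}$, $d,m,z=0,1$, be the potential mediators and
outcomes, so that $M=M^{DZ}$ and $Y=Y^{DM}$. Define
\begin{align*}
&\tau \equiv Y^{01}-Y^{00},\qquad \delta _{z}\equiv
Y^{1,M^{1z}}-Y^{0,M^{1z}}, \\
&I\equiv M^{01}-M^{00},\qquad T_{z}\equiv M^{1z}-M^{0z}.
\end{align*}
Here, $\tau $ is the effect of $M$ without treatment and $\delta _{z}$ is the
direct effect of $D$, while $I$ and $T_{z}$ are the responses of $M$ to the
IV and to the treatment. With $\Delta Y^{\pm }\equiv
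Y^{11}-Y^{01}-Y^{10}+Y^{00}$, binary $M^{1z}$ gives $\delta
_{z}=Y^{10}-Y^{00}+\Delta Y^{\pm }M^{1z}$, which is how KL write the direct
effect. The total effect is $Y^{1,M^{1z}}-Y^{0,M^{0z}}=\delta _{z}+\tau
T_{z}$, and the two-way decomposition of KL is thus
\begin{equation*}
\text{total effect}=E(\delta _{Z})+E(\tau T_{Z})=\text{direct effect}+\text{
indirect effect}.
\end{equation*}

\qquad The observed variables satisfy
\begin{equation}
Y=Y^{00}+\tau M+\delta _{Z}D,\qquad M=M^{00}+IZ+T_{Z}D.  \tag{1.1}
\end{equation}
Indeed, $Y^{0M}=Y^{00}+\tau M$ and $M^{0Z}=M^{00}+IZ$, which is (1.1) for $D=0
$. For $D=1$, we have $M=M^{1Z}=M^{0Z}+T_{Z}$ and $Y=Y^{0M}+\delta _{Z}$.
\bigskip

\qquad The only earlier proof of the theorem that we know is the one in KL.
It expands $M$ in $(1,D,Z,DZ)$, substitutes this into an expansion of $Y$ in
$(1,D,M,DM)$, and collects the products to obtain a first CRF for $Y$. It
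then adds and subtracts terms to bring $M$ back, shows that the slope of $Z$
vanishes, and interprets the slope of $D$ with one calculation for $Z=0$ and
another for $Z=1$. \textit{We replace these steps with one conditional mean
of }$Y-bM$\textit{, where }$b$\textit{\ is the complier average of }$\tau $.
No intermediate CRF is needed, and no result of KL or of any other paper is
invoked.

\qquad The tools are not new. Subtracting an effect from $Y$ so that the
remainder is mean-independent of the IV is the idea behind the structural
mean models of Robins (1994); see Clarke and Windmeijer (2010) for the link
to complier effects, and Ten Have et al. (2007), Zheng and Zhou (2015) and
Faleh et al. (2026) for mediation. Reading $I$ and $T_{z}$ as complier
indicators follows Imbens and Angrist (1994). The $D=0$ part of the theorem
is the CRF of Lee (2021), with $M$ as the endogenous regressor. Our
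contribution is to arrange these ideas so that the whole theorem follows at
once.

\qquad The rest of this paper runs as follows. Section 2 states and proves
the theorem, and recovers the other two CRF's of KL as by-products. Section 3
gives a converse, and Section 4 concludes. The estimators of KL and their
asymptotics are not revisited.

\section{Causal Reduced Forms (CRF's)}

\qquad This section recalls the assumptions and coefficients of KL, and then
proves the main CRF. Throughout, $X$ denotes the covariates, $E|Y^{dm}|<\infty
$, and statements given $X$ hold almost surely. Conditional means are taken
with $X$ held fixed, so that a finite function of $X$ acts as a constant.

\subsection{Five Main Assumptions}

\qquad Call the subjects with $I=1$ the instrument compliers, and those with
$T_{z}=1$ the treatment compliers at $z$; these are the IV-CP's and the TR$
_{z}$-CP's of KL. The assumptions are:
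\begin{align*}
&\text{\textbf{C(a)}}:\ (D,Z)\text{ is independent of }(Y^{dm},M^{dz},\
d,m,z=0,1)\text{ given }X; \\
&\text{\textbf{C(b)}}:\ M^{dz}\leq M^{d^{\prime }z^{\prime }}\text{ whenever }
d\leq d^{\prime }\text{ and }z\leq z^{\prime }; \\
&\text{\textbf{C(c)}}:\ P(D=d,M=m,Z=z|X)>0\text{ for all }d,m,z=0,1; \\
&\text{\textbf{C(d)}}:\ E(\tau |T_{0}=1,X)=E(\tau |I=1,X); \\
&\text{\textbf{C(e)}}:\ E(\tau |T_{0}=1,X)=E(\tau |T_{1}=1,X).
\end{align*}
The means in C(d) and C(e) presuppose that the three groups have positive
probability given $X$; Remark 2 below covers null groups.

\qquad With $\Delta M^{\pm }\equiv M^{11}-M^{01}-M^{10}+M^{00}$, the
coefficients of KL are
\begin{align*}
&\alpha _{0}(X)\equiv E(M^{00}|X),\qquad \alpha _{z}(X)\equiv E(I|X), \\
&\alpha _{d}(X)\equiv E(T_{0}|X),\qquad \alpha _{dz}(X)\equiv E(\Delta M^{\pm
}|X), \\
&\beta _{0}(X)\equiv E(Y^{00}+\tau M^{00}|X),\qquad \beta _{z}(X)\equiv
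E(\tau I|X), \\
&\beta _{d}(X)\equiv E(\delta _{0}+\tau T_{0}|X),\qquad \beta _{m}(X)\equiv
E(\tau |T_{0}=1,X), \\
&\beta _{dz}(X)\equiv E\{\Delta Y^{\pm }(M^{11}-M^{10})+\tau \Delta M^{\pm
}|X\},
\end{align*}
where the subscripts of $\alpha $ and $\beta $ are only labels. As $\Delta
M^{\pm }=T_{1}-T_{0}$ and $\Delta Y^{\pm }(M^{11}-M^{10})=\delta _{1}-\delta
_{0}$, these definitions say that, for $z=0,1$,
\begin{equation}
\alpha _{d}(X)+\alpha _{dz}(X)z=E(T_{z}|X),\quad \beta _{d}(X)+\beta
_{dz}(X)z=E(\delta _{z}+\tau T_{z}|X).  \tag{2.1}
\end{equation}

\subsection{CRF for Y with Regressors (D,M,DZ)}

\qquad Theorem 1 next is Theorem 3 of KL in full.\bigskip

\textbf{THEOREM 1.} \textit{Let }$U_{0}\equiv M-E(M|D,Z,X)$\textit{\ and }$
U_{2}\equiv -\beta _{m}(X)U_{0}+Y-E(Y|D,Z,X)$\textit{. If C(a) to C(e) hold,
then, whatever the form of }$Y$\textit{,}
\begin{align}
&Y=\beta _{0}(X)-\beta _{m}(X)\alpha _{0}(X)+\beta _{m}(X)M+\gamma
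(X,Z)D+U_{2},  \tag{Y-CRF2} \\
&\gamma (X,z)\equiv \beta _{d}(X)-\beta _{m}(X)\alpha _{d}(X)+\{\beta
_{dz}(X)-\beta _{m}(X)\alpha _{dz}(X)\}z,  \notag
\end{align}
\textit{with }$E(U_{2}|D,Z,X)=0$\textit{. Moreover, }$\gamma (X,Z)$\textit{\
equals the conditional direct effect }$E(\delta _{Z}|X,Z)$\textit{, and }$
E\{\gamma (X,Z)\}$\textit{\ equals the marginal direct effect }$E(\delta
_{Z})$\textit{.}\bigskip

\textbf{Proof}: Write $b=\beta _{m}(X)$. By C(b), each of $I$, $T_{0}$ and $
T_{1}$ is the indicator of its complier group. By the definition of $b$, C(d)
and C(e), $\tau $ averages to $b$ in each group. Hence
\begin{equation}
E\{(\tau -b)A|X\}=0\qquad \text{for }A=I,\ T_{0},\ T_{1}.  \tag{2.2}
\end{equation}
From (1.1),
\begin{equation}
Y-bM=\{Y^{00}+(\tau -b)M^{00}\}+(\tau -b)I\cdot Z+\{\delta _{Z}+(\tau
-b)T_{Z}\}\cdot D.  \tag{2.3}
\end{equation}
By C(a), the mean of (2.3) given $(D=d,Z=z,X)$ is found by putting $(d,z)$
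in place of $(D,Z)$ on the right and averaging given $X$. The first term
gives $\beta _{0}(X)-b\alpha _{0}(X)$, the second gives zero by (2.2), and
the third gives $\gamma (X,z)d$ by (2.1). Since $U_{2}$ is $Y-bM$ minus this
conditional mean, Y-CRF2 holds with $E(U_{2}|D,Z,X)=0$. Finally, (2.1), (2.2)
and C(a) give in turn
\begin{equation*}
\gamma (X,z)=E\{\delta _{z}+(\tau -b)T_{z}|X\}=E(\delta _{z}|X)=E(\delta
_{Z}|X,Z=z),
\end{equation*}
and averaging over $(X,Z)$ gives $E\{\gamma (X,Z)\}=E(\delta _{Z})$. $
\blacksquare $\bigskip

\textbf{Remark 1.} Two choices keep the proof short. First, (1.1) leaves the
interaction of $D$ and $M$ inside $\delta _{Z}$, so products such as $\Delta
Y^{\pm }\Delta M^{\pm }$ never arise. Second, centering $\tau $ at $b$ turns
the definition of $\beta _{m}(X)$, C(d) and C(e) into three cases of the one
equation (2.2). That equation removes $Z$ from the CRF and removes the
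indirect effect from the slope of $D$, for both values of $Z$ together.
\bigskip

\textbf{Remark 2.} C(b), C(d) and C(e) enter only through (2.2), and C(c)
only ensures that the four $(D,Z)$ cells exist. Hence Theorem 1 holds for any
finite $\beta _{m}(X)$ satisfying (2.2), even without monotonicity. In
particular, under C(b), a null complier group satisfies (2.2) automatically,
and it is enough that $\tau $ averages to $\beta _{m}(X)$ in the other
groups. This is worth noting because the positivity of $\alpha _{d}(X)$ and $
\alpha _{z}(X)$, stated in Theorem 1 of KL, does not follow from C(a) to
C(c); the appendix has an example.

\subsection{CRF's for M and Y with Regressors (D,Z,DZ)}

\qquad The two CRF's on which the proof of KL is built were not needed above.
They come from the same identities, with nothing subtracted from $Y$.\bigskip

\textbf{THEOREM 2.} \textit{Let }$U_{1}\equiv Y-E(Y|D,Z,X)$\textit{. If C(a)
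and C(c) hold, then}
\begin{align}
M&=\alpha _{0}(X)+\alpha _{z}(X)Z+\{\alpha _{d}(X)+\alpha _{dz}(X)Z\}D+U_{0},
\tag{M-CRF} \\
Y&=\beta _{0}(X)+\beta _{z}(X)Z+\{\beta _{d}(X)+\beta _{dz}(X)Z\}D+U_{1}.
\tag{Y-CRF1}
\end{align}
\textit{The slope of }$D$\textit{\ in Y-CRF1 is the conditional total effect }
$E(\delta _{Z}+\tau T_{Z}|X,Z)$\textit{, whose mean is the marginal total
effect.}\bigskip

\textbf{Proof}: The identity (2.3) is valid for every $b$. Take $E(\cdot
|D,Z,X)$ of the $M$ equation in (1.1) and of (2.3) with $b=0$, using C(a).
The slopes of $D$ are then given by (2.1). $\blacksquare $\bigskip

\qquad Subtracting the slope of $D$ in Y-CRF2 from that in Y-CRF1 leaves the
conditional indirect effect $E(\tau T_{Z}|X,Z)$, which completes the two-way
decomposition.

\section{Effect Identification}

\qquad This section asks what an IV regression of $Y$ on $(1,D,M,DZ)$ finds,
given $X$, when C(d) and C(e) are not imposed. Let
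\begin{align*}
&\tau _{I}(X)\equiv E(\tau |I=1,X),\qquad \tau _{z}(X)\equiv E(\tau
|T_{z}=1,X), \\
&y_{dz}\equiv E(Y|D=d,Z=z,X),\qquad m_{dz}\equiv E(M|D=d,Z=z,X).
\end{align*}
The appendix obtains Theorem 3 by averaging (2.3) with $b$ left free.\bigskip

\textbf{THEOREM 3.} \textit{Suppose that C(a) to C(c) hold and that the three
complier groups have positive probability given }$X$\textit{. There are
unique functions }$c(X)$\textit{, }$b(X)$\textit{\ and }$g(X,z)$\textit{\
such that }$E\{Y-b(X)M|D,Z,X\}=c(X)+g(X,Z)D$\textit{, and they satisfy}
\begin{align}
&b(X)=\frac{y_{01}-y_{00}}{m_{01}-m_{00}}=\tau _{I}(X),  \tag{3.1} \\
&g(X,z)=E(\delta _{z}|X)+\{\tau _{z}(X)-\tau _{I}(X)\}E(T_{z}|X).  \tag{3.2}
\end{align}
\textit{Hence }$g(X,z)$\textit{\ is the direct effect for both }$z=0$\textit{\
and }$z=1$\textit{\ if and only if C(d) and C(e) hold.}\bigskip

\textbf{Remark 3.} An equation with the regressors of Y-CRF2 thus exists
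with or without C(d) and C(e). What these assumptions supply is the causal
meaning of the slope of $D$. The last term of (3.2) is a conditional version
of the gap between equations (25) and (26) of Kim (2022), who first compared
the IV estimand with the natural indirect effect in this way.

\section{Conclusions}

\qquad This paper gave a short proof of the main theorem of Kim and Lee
(2025), with its assumptions and conclusions intact. Once the complier effect
of the mediator is subtracted from the outcome, the instrument and the
treatment move the remainder through $M$ by amounts that average to zero, and
only the direct effect is left. The same identity (2.3) gives the total
effect when $b=0$ and the direct effect when $b=\beta _{m}(X)$. With $b$ left
free, it gives the exact bias that arises when the equal-effect assumptions
fail.\bigskip

\begin{center}
{\LARGE APPENDIX}
\end{center}

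\textbf{An Example without Compliers for Remark 2}\medskip

\qquad Let there be no covariates, and let $D$, $Z$ and $B$ be independent
fair binary variables. Set $M^{dz}=B$ and $Y^{dm}=0$ for all $d,m,z$. Then
C(a) and C(b) hold, and C(c) holds because every $(D,M,Z)$ cell has
probability $1/8$. However, $I=T_{0}=T_{1}=0$, so that $\alpha _{d}=\alpha
_{z}=0$.\bigskip

\textbf{Proof of Theorem 3}\medskip

\qquad Fix $X$ and any number $b$. By C(b), $E\{(\tau -b)A|X\}=\{E(\tau
|A=1,X)-b\}E(A|X)$ for $A=I,T_{0},T_{1}$. Averaging (2.3) under C(a) thus
gives, for all $d,z=0,1$,
\begin{align*}
y_{dz}-bm_{dz}=\ &\beta _{0}(X)-b\alpha _{0}(X)+\{\tau _{I}(X)-b\}E(I|X)\cdot
z \\
&+[E(\delta _{z}|X)+\{\tau _{z}(X)-b\}E(T_{z}|X)]\cdot d.
\end{align*}
All four cells have positive probability by C(c). The required form
therefore holds if and only if the two cells with $d=0$ agree, that is, $
y_{01}-y_{00}=b(m_{01}-m_{00})$. By the display and $E(I|X)>0$, this happens
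exactly when $b=\tau _{I}(X)$. Since $m_{01}-m_{00}=E(I|X)$ by C(a), (3.1)
follows. The cells with $d=0$ then determine $c(X)$, and those with $d=1$
determine $g(X,z)$ as in (3.2). Finally, as $E(T_{z}|X)>0$, the last term of
(3.2) vanishes for both $z$ if and only if $\tau _{0}(X)=\tau _{1}(X)=\tau
_{I}(X)$, which is C(d) together with C(e). $\blacksquare $\bigskip

\begin{center}
{\LARGE REFERENCES}
\end{center}

\qquad Clarke, P.S. and F. Windmeijer, 2010, Identification of causal effects
on binary outcomes using structural mean models, Biostatistics 11, 756-770.

\qquad Faleh, R., S. Morelli and H. Brandt, 2026, Representation learning for
semiparametric causal mediation analysis under no essential heterogeneity,
arXiv:2607.10540.

\qquad Fr\"{o}lich, M. and M. Huber, 2017, Direct and indirect treatment
effects-causal chains and mediation analysis with instrumental variables,
Journal of the Royal Statistical Society (Series B) 79, 1645-1666.

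\qquad Imbens, G.W. and J.D. Angrist, 1994, Identification and estimation of
local average treatment effects, Econometrica 62, 467-475.

\qquad Kim, B., 2022, On the use of instrumental variables in mediation
analysis, arXiv:2201.12752.

\qquad Kim, B. and M.J. Lee, 2025, Easy-to-implement two-way effect
decomposition for any outcome variable with endogenous mediator, arXiv
preprint, December 2025.

\qquad Lee, M.J., 2021, Instrument residual estimator for any response
variable with endogenous binary treatment, Journal of the Royal Statistical
Society (Series B) 83, 612-635.

\qquad Lee, M.J., 2024, Direct, indirect, and interaction effects based on
principal stratification with a binary mediator, Journal of Causal Inference
12, 20230025.

\qquad Liu, J. and A. Ghassami, 2026, Causal inference for long-term effects
from separate treatment and outcome data, arXiv:2612.00715.

\qquad Pearl, J., 2001, Direct and indirect effects, in Proceedings of the
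Seventeenth Conference on Uncertainty in Artificial Intelligence, Morgan
Kaufmann, San Francisco, 411-420.

\qquad Robins, J.M., 1994, Correcting for non-compliance in randomized trials
using structural nested mean models, Communications in Statistics (Theory and
Methods) 23, 2379-2412.

\qquad Robins, J.M. and S. Greenland, 1992, Identifiability and
exchangeability for direct and indirect effects, Epidemiology 3, 143-155.

\qquad Ten Have, T.R., M.M. Joffe, K.G. Lynch, G.K. Brown, S.A. Maisto and
A.T. Beck, 2007, Causal mediation analyses with rank preserving models,
Biometrics 63, 926-934.

\qquad Zheng, C. and X.H. Zhou, 2015, Causal mediation analysis in the
multilevel intervention and multicomponent mediator case, Journal of the
Royal Statistical Society (Series B) 77, 581-615.

\end{document}
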